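\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Rco}{\mathcal R^{\rm Co}}
\newcommand{\Rs}{\mathcal R^{\rm sep}}
\newcommand{\Rj}{\mathcal R^{\rm joint}}
\newcommand{\Pj}{\mathcal P^{\rm joint}}
\newcommand{\hd}[1]{\par\medskip\noindent\textit{#1}\ }
\begin{document}

\title{The Worst-Case Cost of Separate Binning in the Corrected Devroye--Mitran--Tarokh Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scheme of Devroye, Mitran and Tarokh for the discrete memoryless cognitive interference channel, the cognitive transmitter bins its common and private codewords separately and forms its input from these two codewords alone. Monemizadeh corrected the rate region of this scheme by adding dependency terms. We determine how much can still be gained by binning the two codewords jointly, with an input map that still does not see the private primary codeword. At any given primary rate, the closure of the corrected region contains at least $3/4$ of the cognitive rate of joint binning. We construct channels on which it contains only a fraction $3/4+o(1)$, while joint binning is within one bit of capacity. When common sub-messages must be decoded at both receivers, we also prove a converse for arbitrary codebooks, decoders and blocklengths. On a related channel, one jointly chosen bit supports $\tau$ common and $\tau^2$ private cognitive bits at once. At the same primary rate, separate binning is asymptotically no better than time division unless its binning rate is exponential in $\tau$, and we find the exact trade-off in the exponent.
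\end{abstract}

\section{Introduction}
In a cognitive interference channel (CIC), two transmitters serve two receivers, and the cognitive transmitter $TX2$ knows the message of the primary transmitter $TX1$ in advance. Devroye, Mitran and Tarokh (DMT) gave the first achievable region for this channel \cite{DMT}. Their $TX2$ makes two Gel'fand--Pinsker searches, one for a common codeword and one for a private codeword, and neither search sees the result of the other. Monemizadeh \cite{Mon} observed that seven of their rate bounds ignore dependencies among the codewords, and enlarged the region by adding the missing terms. The corrected region still requires the two cognitive codewords to be conditionally independent given the primary ones. We ask how much this requirement costs.

For the ordinary interference channel, independent and superposed layers give the same region \cite{CMGE}. Zhang, Jiang and Cui \cite{ZJC} derived regions for both arrangements on an interference channel with state. For the CIC, Rini, Tuninetti and Devroye \cite{RTD09,RTD} gave a unified inner bound that permits joint binning, and proved that it includes a version of the DMT region. To our knowledge, no earlier work quantifies the cost of the separate searches in the region of \cite{Mon}. The question differs from the tightness of the best inner bounds, which fails already for broadcast channels \cite{HLL}.

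We first show that, at a fixed primary rate, the corrected region loses at most one quarter of the cognitive rate of joint binning. The added terms are essential, since the uncorrected region has no such guarantee. Then we construct channels on which one quarter is asymptotically lost. Finally, for the problem in which common sub-messages are decoded at both receivers, we prove a converse for all separately binned codes of a given binning rate. It shows that better codebooks or a better error analysis cannot remove the loss. All these lower bounds use the fact that, as in \cite{Mon}, the input map of $TX2$ does not see the private primary codeword.

Our channels are built on table lookup, a standard hard problem for simultaneous messages in the number-on-the-forehead model \cite{PRS,BGKL}. Lemma 2 adapts the counting bound for that problem to arbitrary auxiliary variables. It uses conditionally independent copies, as in \cite{ZY}.

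\section{Preliminaries}
A discrete memoryless CIC (DM-CIC) has finite alphabets and a law $p(y_1,y_2|x_1,x_2)$. The messages $M_1,M_2$ are independent and uniform. $TX1$ encodes $M_1$, $TX2$ encodes $(M_1,M_2)$, and receiver $RXi$ decodes $M_i$. A rate tuple is achievable if there are codes whose rates tend to it and whose average error probability tends to zero. All random variables are finite, logarithms are binary, $h$ is the binary entropy function, and $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute.

Each message is split as $M_i=(M_{ic},M_{ip})$, so $R_i=R_{ic}+R_{ip}$. In the \emph{four-message problem}, both receivers must also decode $M_{1c}$ and $M_{2c}$. We abbreviate the auxiliary variables of \cite{Mon} as
\[
(A,B,C,D)=(U_{1c},U_{1p},U_{2c},U_{2p}).
\]
Conditioning on the time-sharing variable $Q$ is left implicit in Theorem 1, Lemma 1 and the proof of Theorem 2.

\hd{Theorem 1 \cite[Th.~2]{Mon}:} Let $\mathcal P^{DMT}$ be the set of laws
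\begin{equation}\label{dmt}
p(q)p(a|q)p(b|q)p(x_1|q,a,b)\,p(c|q,a,b)p(d|q,a,b)\,p(x_2|q,c,d).
\end{equation}
A non-negative quadruple $(R_{1c},R_{1p},R_{2c},R_{2p})$ is achievable if, for one such law, it satisfies
\begin{align}
R_{1p}&\le I(B;Y_1,C|A),\tag{M1}\\
R_{1p}+R_{2c}&\le I(B,C;Y_1|A),\tag{M2}\\
R_1+R_{2c}&\le I(A,B,C;Y_1),\tag{M3}\\
R_{2p}&\le I(D;Y_2|A,C)-I(D;B|A,C),\tag{M4}\\
R_2&\le I(C,D;Y_2|A)-I(C,D;B|A),\tag{M5}\\
R_{1c}+R_2&\le I(A,C,D;Y_2)-I(C,D;B|A),\tag{M6}
\end{align}
together with
\begin{align}
R_{2c}&\le I(C;Y_1|A,B),\tag{E1}\\
R_{2c}&\le I(C;Y_2|A,D)-I(C;B|A,D),\tag{E2}\\
R_{1c}+R_{2c}&\le I(A,C;Y_1|B),\tag{E3}\\
R_{1c}&\le I(A;Y_1|B,C)+I(A;C|B),\tag{E4}\\
R_1&\le I(A,B;Y_1|C)+I(A,B;C),\tag{E5}\\
R_{1c}&\le I(A;Y_2|C,D)+I(A;C,D),\tag{E6}\\
R_{1c}+R_{2p}&\le I(A,D;Y_2|C)+I(C;A,D)-I(D;B|A),\tag{E7}\\
R_{1c}+R_{2c}&\le I(A,C;Y_2|D)+I(D;A,C)-I(C;B|A).\tag{E8}
\end{align}

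Here the binning rates of \cite{Mon} are set to their least values, $I(C;A,B)$ and $I(D;A,B)$, which loses nothing. We have also used the Markov chain $C-(Q,A,B)-D$. In the numbering of \cite{Mon}, (M1)--(M6) are (3.3), (3.7), (3.9), (3.10), (3.13), (3.16), and (E1)--(E8) are (3.5), (3.11), (3.8), (3.4), (3.6), (3.12), (3.14), (3.15).

Let $\Rco$ be the closure of the resulting set of pairs $(R_1,R_2)$. It is convex because of $Q$, and it is closed under decreasing either rate.

For joint binning, let $\Pj$ be the set of laws
\[
p(q,a,b,c,d)\,p(x_1|q,a,b)\,p(x_2|q,a,c,d).
\]
Let $\Rj$ be the closure of the set of pairs obtained from non-negative quadruples that satisfy (M1)--(M6) for a law in $\Pj$. Define $\Rs$ in the same way, using only the laws that obey $C-(Q,A,B)-D$. Then
\[
\Rco\subseteq\Rs\subseteq\Rj .
\]

The region $\Rj$ is achievable, because (M1)--(M6) give a special case of \cite[Th.~V.1 and Remark V.2]{RTD}. In that paper the user indices are exchanged. Omit its layer $U_{2pb}$, take $(Q,A),C,D$ as its $U_{2c},U_{1c},U_{1pb}$, and take $(Q,A,B)$ as the primary input, followed by $p(x_1|q,a,b)$.

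Finally, a code of length $n$ is \emph{separately binned with binning rate $R'$} if
\[
X_2^n=f(M_{2c},J_c,M_{2p},J_p),\qquad J_c=f_c(M_1,M_{2c}),\qquad J_p=f_p(M_1,M_{2p}),
\]
where $J_c$ and $J_p$ each take at most $2^{nR'}$ values. The maps $f,f_c,f_p$, the primary encoder and the decoders are arbitrary. No receiver has to recover $J_c$ or $J_p$. The DMT code has this form once its randomness is fixed, which can be done without increasing its average error probability.

\section{Main Results}
Suppose that the primary message contains a table of bits. The common cognitive sub-message selects a row, the private one selects a column, and $TX2$ jams $RX1$ unless it transmits the selected entry. Joint binning supplies this entry at the cost of one bit. With separate binning, the search that knows the row does not know the column, and conversely. One therefore expects that each channel use must be given almost entirely to one of the two sub-messages. The following channel makes this precise.

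\hd{The table channel:} Fix positive integers $\tau,\ell$ and a number $\mu\in(0,1]$. Call $\{0,1\}^\tau\times\{0,1\}^\ell$ the set of \emph{cells}, and let $N=2^{\tau+\ell}$ be its size. The inputs are
\[
X_1=(G,K),\qquad X_2=(T,L,Z),
\]
where $G$ is a Boolean function on the cells, $K\in\{0,1\}^\tau$, $(T,L)$ is a cell, and $Z$ is a bit. With $\mathsf e$ an erasure symbol, the outputs are
\[
Y_1=\begin{cases}(G,K\oplus T)&\text{if }Z=G(T,L),\\ \mathsf e&\text{otherwise,}\end{cases}
\qquad
Y_2=\begin{cases}(T,L,Z)&\text{with probability }\mu,\\ (\mathsf e,L,Z)&\text{with probability }1-\mu.\end{cases}
\]
The erasure at $RX2$ is independent of the inputs.

\hd{Theorem 2 [guarantee]:} On any DM-CIC, let a non-negative quadruple satisfy (M1)--(M6) for a law in $\Pj$. Then $\Rco$ contains
\begin{equation}\label{two}
(R_1+R_{2c},\,R_{2p})\quad\text{and}\quad\big((R_1-R_{2p})^+,\,R_2\big).
\end{equation}
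If $R_2>0$, it also contains $(R_1,\,R_2-R_{2c}R_{2p}/R_2)$. In particular,
\[
(R_1,R_2)\in\Rj\quad\Longrightarrow\quad (R_1,\tfrac34R_2)\in\Rco .
\]

\hd{Theorem 3 [sharpness]:} Consider the table channel with $1\le\ell<\tau$ and $\mu=1-\ell/\tau$.
\begin{itemize}
\item[(i)] The pair $(N+\ell,\tau)$ lies in $\Rj$, with $R_{2c}=\tau-\ell$ and $R_{2p}=\ell$. No achievable pair has $R_2>\tau+1$.
\item[(ii)] Every pair in $\Rs$, and hence in $\Rco$, with $R_1\ge N$ satisfies
\begin{equation}\label{chord}
\mu(R_1-N)+R_2\le\tau+O(\log\tau).
\end{equation}
\end{itemize}
Thus, for $\tau=2\ell$ and $R_1=N+\ell$, the cognitive capacity lies in $[\tau,\tau+1]$, while the largest cognitive rate in $\Rco$ is $\frac34\tau+O(\log\tau)$.

\hd{Theorem 4 [all separately binned codes]:} Consider the four-message problem.
\begin{itemize}
\item[(i)] On any DM-CIC, if $(R_{1c},R_{1p},R_{2c},R_{2p})$ is achievable, then separately binned codes with $R'=\log|\mathcal X_2|$ achieve $(R_{1c},R_{1p},R_{2c}/2,R_{2p}/2)$.
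\item[(ii)] On the table channel with $\tau\ge2$, $\ell=\tau^2$ and $\mu=1$, the rates $(R_1,R_{2c},R_{2p})=(N,\tau,\ell)$ are achievable with one jointly chosen bit per channel use. Let $R'=2^{\gamma\tau}$ with $0\le\gamma\le1$. Separately binned codes with binning rate $R'$ achieve $(N,\tau,0)$ and $(N,\lfloor\gamma\tau\rfloor,\ell)$. All rates that they achieve with $R_1\ge N$ satisfy
\begin{equation}\label{trade}
\frac{R_{2c}}{\tau}+(1-\gamma)\frac{R_{2p}}{\ell}\le1+O\Big(\frac{\log\tau}{\tau}\Big).
\end{equation}
\end{itemize}

\hd{Theorem 5 [the correction is needed]:} Let $X_1,X_2\in\{1,\dots,m\}$ and $Y_1=Y_2=Y$. If $X_1=X_2$, let $Y$ be $X_1$ or $\mathsf e$ with equal probability. Otherwise let $Y=\mathsf e$. Then $(\frac12\log m,0)\in\Rco$, but every pair in the uncorrected region \cite[Th.~1]{Mon} has $R_1+R_2\le3$.

\hd{Remark 1:} In Theorem 3, the two pairs \eqref{two} are $(N+\tau,\ell)$ and $(N,\tau)$, and both lie on the line $\mu(R_1-N)+R_2=\tau$. So the whole segment guaranteed by Theorem 2 is optimal up to $O(\log\tau)$, for every positive integer split of $R_2$. Deleting all of (E1)--(E8) does not change this.

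\hd{Remark 2:} Together with the trivial bound $R_{2p}\le\ell+\tau+1$, Theorem 4(ii) determines the limiting region of $(x,y)=(R_{2c}/\tau,R_{2p}/\ell)$ at $R_1=N$. It is given by $x,y\ge0$, $y\le1$ and $x+(1-\gamma)y\le1$. For $R'=2^{o(\tau)}$ this is time division. Since $\log|\mathcal X_2|=2^{o(\tau)}$, the factor $1/2$ in part (i) is sharp. To approach the point $(1,1)$, separate binning needs $R'=2^{(1-o(1))\tau}$.

\hd{Remark 3:} The constant $3/4$ is relative to $\Rj$, and Theorem 3 shows that it is attained where $\Rj$ is nearly optimal. No fraction of capacity is guaranteed in general. For example, if $Y_1=X_2$ and $Y_2$ is constant, then (M1), (M5) and (M6) force $R_1=R_2=0$. Also, the version of the DMT region discussed in \cite{RTD09} lets $X_2$ depend directly on $B$. Our lower bounds do not apply to that version.

\medskip
We begin the proofs with a lemma that embeds single-layer schemes in the corrected region.

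\hd{Lemma 1:} Let a non-negative quadruple satisfy (M1)--(M6) and (E1) for a law in $\Pj$ in which $C$ or $D$ is constant. Then $(R_1,R_2)\in\Rco$.

\hd{Proof:} First, (E2) holds. If $C$ is constant, then $R_{2c}=0$ by (E1). If $D$ is constant, then (E2) follows from (M5).

We use a padded form of functional representation \cite{EK}. Let $\Theta$ be a random array whose entries $\Theta(q,a)\sim p(b|q,a)$ are independent. Let $\tilde B=(\Theta_1,\dots,\Theta_r)$ consist of $r$ independent copies of it, and let $\Xi$ be uniform on $\{1,\dots,r\}$. Take $(Q,A)$, $\tilde B$ and $\Xi$ to be independent. Put $B=\Theta_\Xi(Q,A)$, and generate $C,D,X_1,X_2$ from $(Q,A,B)$ according to the given law. Define
\[
\tilde A=(A,\Xi),\qquad \tilde C=(\tilde A,C),\qquad \tilde D=(\tilde A,D).
\]
One of $\tilde C,\tilde D$ is a function of $\tilde A$, so the law of $(Q,\tilde A,\tilde B,\tilde C,\tilde D,X_1,X_2)$ has the form \eqref{dmt}.

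The index $\Xi$ is independent of $(Q,A,B,C,D,Y_1,Y_2)$, and $(\Xi,\tilde B)-(Q,A,B)-(C,D,Y_1,Y_2)$ is a Markov chain. Hence the right sides of (M1)--(M6), (E1) and (E2) are unchanged.

Each of (E4)--(E8) now contains a term that is at least $H(\tilde A)\ge\log r$, and the subtracted terms are unchanged. These five bounds therefore hold for large $r$.

The right side of (E3) becomes $I(A,B,C;Y_1)-\delta_r$, where
\[
\delta_r=I(\tilde B;Y_1)\le I(\tilde B;\Theta_\Xi).
\]
Given $\tilde B$, the law of $\Theta_\Xi$ is the empirical law of the $r$ copies. So $\delta_r\to0$ by the law of large numbers. Replace $R_{1c}$ by $(R_{1c}-\delta_r)^+$. If this is positive, (E3) follows from (M3). If it is zero, (E3) follows from (E1). Letting $r\to\infty$ proves the lemma. \hfill$\blacksquare$

\hd{Proof of Theorem 2:} In each case below we choose new auxiliaries and rates, marked by hats, and apply Lemma 1.

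\hd{Giving the common layer to the primary user:} Take $\hat A=(A,C)$, $\hat B=B$, $\hat D=D$, and $\hat C$ constant. With $\Delta=I(C;B|A)$, set
\[
\hat R_{1p}=(R_{1p}-\Delta)^+,\quad \hat R_{1c}=R_1+R_{2c}-\hat R_{1p},\quad \hat R_{2c}=0,\quad \hat R_{2p}=R_{2p}.
\]
By (M1), $\hat R_{1p}\le I(B;Y_1|A,C)$, which gives the new (M1) and (M2). The new (M3) is the old one, and the new (M4) and (M5) are both the old (M4). The right side of (M6) increases by $\Delta$, while $\hat R_{1c}\le R_{1c}+R_{2c}+\Delta$. So (M6) holds as well, and (E1) is trivial. This gives the first pair in \eqref{two}.

\hd{Merging the two cognitive layers:} Keep $A$ and $B$, and put $U=(C,D)$ and $\kappa=I(U;Y_1|A,B)$. Set
\[
\hat R_1=(R_1-R_{2p})^+,\qquad \hat R_{1p}=(R_{1p}-R_{2p})^+,\qquad \hat R_{1c}=\hat R_1-\hat R_{1p}.
\]
Then $0\le\hat R_{1c}\le R_{1c}$. Replacing $C$ by $U$ on the right sides of (M2) and (M3) gives
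\begin{equation}\label{merge}
R_{1p}-R_{2p}+R_2\le I(B;Y_1|A)+\kappa,\qquad
R_1-R_{2p}+R_2\le I(A,B;Y_1)+\kappa .
\end{equation}

If $\kappa\le R_2$, make the whole cognitive message private: $\hat D=U$, $\hat C$ is constant, and $\hat R_{2p}=R_2$. Then \eqref{merge} gives (M1)--(M3). The old (M5) and (M6) give (M4)--(M6), and (E1) is trivial.

If $\kappa>R_2$, make it common: $\hat C=U$, $\hat D$ is constant, and $\hat R_{2c}=R_2$. Then (E1) holds by assumption and (M4) is trivial. The bounds (M1), (M5) and (M6) follow from their old versions. The bounds (M2) and (M3) follow from \eqref{merge} when the primary rate in them is positive, and from $R_2<\kappa$ when it is zero.

Either case gives the second pair in \eqref{two}.

\hd{Time sharing:} If $R_2=0$, the first pair is $(R_1,0)$. Otherwise mix the two pairs with weights $R_{2p}/R_2$ and $R_{2c}/R_2$. The primary rate is at least $R_1$, and the cognitive rate is
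\[
R_{2c}+R_{2p}^2/R_2=R_2-R_{2c}R_{2p}/R_2\ge\tfrac34R_2 .
\]
Taking closures completes the proof. \hfill$\blacksquare$

\medskip
Both converses rest on the next lemma. Roughly, it says that in a fraction $1-\theta$ of the channel uses the cell is nearly determined without $D$, and in the remaining fraction it is nearly determined without $C$.

\hd{Lemma 2:} Let $C-W-D$ be a Markov chain, and let $V$ be a function of $W$. For $1\le i\le n$, let the table $G_i$ be a function of $W$, and let the cell $S_i$ and the bit $Z_i$ be functions of $(V,C,D)$. Suppose that
\begin{gather*}
H(G^n|V)\ge n(N-\rho),\qquad I(C;W|V)\le n\rho,\qquad I(D;W|V)\le n\rho,\\
\frac1n\sum_i\Pr\{Z_i\ne G_i(S_i)\}\le\varepsilon\le\frac12 .
\end{gather*}
Fix an integer $k\ge1$ and put $\eta=6\rho/k+2h(\varepsilon)$. There is $\theta\in[0,1]$ such that, for every $s$ and every map $\varphi$ from cells to $\{0,1\}^s$,
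\begin{align}
\frac1n\sum_iH(\varphi(S_i)|W,C)&\le\theta s+\log(12k^2)+1,\label{LC}\\
\frac1n\sum_iH(\varphi(S_i)|W,D)&\le(1-\theta+\eta)s+\theta\log(6k)+1.\label{LD}
\end{align}

\hd{Proof:} Define two random lists of cells,
\begin{align*}
\Lambda_i&=\Big\{\sigma:\ \Pr\{S_i=\sigma|W,C\}\ge\tfrac1{6k}\ \text{ or }\ \Pr\{S_i=\sigma|W\}\ge\tfrac1{6k^2}\Big\},\\
\Lambda_i'&=\Big\{\sigma:\ \Pr\{S_i=\sigma|W,D\}\ge\tfrac1{6k}\Big\}.
\end{align*}
The first is determined by $(W,C)$ and has size at most $12k^2$. The second is determined by $(W,D)$ and has size at most $6k$. Put $\eta_i=\Pr\{S_i\notin\Lambda_i\cup\Lambda_i'\}$. We show that $\frac1n\sum_i\eta_i\le\eta$.

\hd{A grid of copies:} Given $W$, draw $C_1,\dots,C_k$ from $p(c|W)$ and $D_1,\dots,D_k$ from $p(d|W)$, all independently. By the Markov chain, every triple $(W,C_u,D_v)$ has the law of $(W,C,D)$. Let $(S_i^{uv},Z_i^{uv})$ be the cell and bit computed from $(V,C_u,D_v)$. Let $\nu_i$ be the number of distinct cells among the $k^2$ cells $S_i^{uv}$.

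Condition on a value of $(W,C_u,D_v)$ for which $S_i^{uv}$ is outside both of the corresponding lists. Another grid position with the same $u$, or with the same $v$, gives the same cell with probability less than $1/(6k)$. Any other position does so with probability less than $1/(6k^2)$. By the union bound, the cell $S_i^{uv}$ occurs only once with probability at least $1/2$. Hence
\begin{equation}\label{many}
\mathbb E\nu_i\ge k^2\eta_i/2 .
\end{equation}

\hd{Information about the tables:} Let $\Gamma=(V,C^k,D^k)$, and let $\Phi$ be the array of the bits $Z_i^{uv}\oplus G_i(S_i^{uv})$. By concavity of $h$, $H(\Phi)\le nk^2h(\varepsilon)$. The pair $(\Gamma,\Phi)$ determines $\nu_i$ entries of $G_i$, so
\[
H(G^n|\Gamma,\Phi)\le nN-\sum_i\mathbb E\nu_i .
\]
On the other hand, the copies are independent given $W$, so
\begin{align*}
I(G^n;\Gamma,\Phi|V)&\le kI(C;W|V)+kI(D;W|V)+H(\Phi)\\
&\le 2kn\rho+nk^2h(\varepsilon).
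\end{align*}
With the assumption on $H(G^n|V)$, these two bounds give
\[
\frac1n\sum_i\mathbb E\nu_i\le(2k+1)\rho+k^2h(\varepsilon).
\]
Now \eqref{many} yields $\frac1n\sum_i\eta_i\le\eta$.

\hd{Entropy bounds:} Put $\theta=\frac1n\sum_i\Pr\{S_i\notin\Lambda_i\}$. Revealing whether $S_i\in\Lambda_i$ costs at most one bit, and gives \eqref{LC}. Next,
\[
\frac1n\sum_i\Pr\{S_i\in\Lambda_i'\}\ge\theta-\eta .
\]
Revealing whether $S_i\in\Lambda_i'$ bounds the left side of \eqref{LD} by $1+s-(\theta-\eta)(s-\log 6k)^+$. This is at most the right side of \eqref{LD}. \hfill$\blacksquare$

\hd{Proof of Theorem 3:} If a variable $O$ is independent of the erasure at $RX2$, jointly with $X_2$, then
\begin{equation}\label{y2}
I(X_2;Y_2|O)\le\mu H(T|O)+H(L|O)+1\le\tau+1 .
\end{equation}
The last step uses $\mu\tau+\ell=\tau$. Since $Y_2$ depends only on $X_2$, no achievable pair has $R_2>\tau+1$.

\hd{Achievability:} Let $Q$ and $A$ be constant. Let $B=(G,K)$, $T$ and $L$ be independent and uniform. Put $Z=G(T,L)$, $C=T$ and $D=(L,Z)$. Then $X_2$ is uniform and $I(C,D;B)=I(D;B|C)=1$. The right sides of (M1)--(M3) equal $N+\tau$, that of (M4) equals $\ell$, and those of (M5) and (M6) equal $\tau$. So $(R_{1c},R_{1p},R_{2c},R_{2p})=(0,N+\ell,\tau-\ell,\ell)$ is feasible. This proves (i).

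\hd{Applying Lemma 2:} Take a law in $\Pj$ with $C-(Q,A,B)-D$, and a quadruple satisfying (M1)--(M6) with $R_1\ge N-1$. The slack of one bit covers the closure in the definition of $\Rs$. Put $V=(Q,A)$ and $W=(Q,A,B)$.

We may assume that $X_1$ is a function of $W$ and that $X_2$ is a function of $(V,C,D)$. Indeed, the randomization in these maps can be represented by a variable independent of $(Q,A,B,C,D)$. Adding that variable to $Q$ preserves the Markov chain and decreases none of the right sides of (M1)--(M6).

Let $\epsilon=\Pr\{Y_1=\mathsf e\}$. By (M3),
\[
N-1\le H(Y_1)\le1+(1-\epsilon)(N+\tau),
\]
so $\epsilon\le\varepsilon:=(\tau+2)/N\le1/2$.

By (M5) and \eqref{y2}, $I(C,D;W|V)\le\tau+1$. By (M6) and \eqref{y2}, $R_{1c}\le\tau+1$. By (M2),
\[
R_{1p}\le H(Y_1|V)\le H(G|V)+\tau+1 .
\]
Therefore $H(G|V)\ge N-2\tau-3$.

Lemma 2 now applies with $n=1$, $S=(T,L)$, $\rho=2\tau+3$ and $k=\tau\rho$. Since $N\ge2^{\tau+1}$, we have $\eta\tau=O(1)$ and $\varepsilon\tau=O(1)$. For some $\theta\in[0,1]$,
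\begin{equation}\label{split}
H(L|W,C)\le\theta\ell+O(\log\tau),\qquad H(T|W,D)\le(1-\theta)\tau+O(\log\tau).
\end{equation}

\hd{The sum-rate bound:} Put $t=H(T|W,C)$. The pair $(W,Y_1)$ determines $T$ unless $Y_1=\mathsf e$. Hence $H(Y_1|W,C)\ge t-\varepsilon\tau$, and (M3) gives
\[
R_1+R_{2c}\le N+\tau-t+O(1).
\]
The right side of (M4) is at most $I(D;Y_2|W,C)$. So \eqref{y2} and \eqref{split} give $R_{2p}\le\mu t+\theta\ell+O(\log\tau)$. Adding,
\begin{equation}\label{first}
R_1+R_2\le N+\tau+\theta\ell-(1-\mu)t+O(\log\tau).
\end{equation}

\hd{The cognitive-rate bound:} By the Markov chain,
\[
I(D;T|W)\le I(D;T,C|W)=I(D;T|W,C)\le t .
\]
Thus $H(T|W)\le t+H(T|W,D)$. The right side of (M5) is at most $I(C,D;Y_2|W)$. So \eqref{y2} and \eqref{split} give
\begin{equation}\label{second}
R_2\le\mu t+(1-\theta)\mu\tau+\ell+O(\log\tau)=\tau-\theta\mu\tau+\mu t+O(\log\tau).
\end{equation}

Multiply \eqref{first} by $\mu$, multiply \eqref{second} by $1-\mu$, and add. The terms in $t$ cancel. The terms in $\theta$ cancel because $\ell=(1-\mu)\tau$. What remains is \eqref{chord}. The last statement of the theorem follows from (i), (ii) and Theorem 2. \hfill$\blacksquare$

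\hd{Remark 4:} The primary rate in Theorem 3 can be reduced to $O(\tau^5)$. Let $G$ be a polynomial of degree less than $k^2$ over the field with $2^{\tau+\ell}$ elements, where $k=\tau(2\tau+3)$, and read one bit of its value at each cell. Let $N=k^2(\tau+\ell)$ count its coefficient bits. Fixing the entries at $\nu\le k^2$ cells leaves $2^{N-\nu}$ polynomials, and $\tau h((\tau+2)/N)=O(1)$. The proof uses nothing else about the tables.

\hd{Proof of Theorem 4:} For (i), take a code for the given rates. Fix $M_{2p}$ to a value whose conditional error probability is at most the average. The resulting code is separately binned, with $J_c=X_2^n$ and $J_p$ constant. Do the same with the roles of $M_{2c}$ and $M_{2p}$ exchanged, and concatenate the two codes. We turn to (ii).

\hd{Encoding and decoding:} In each channel use, $TX1$ sends $N$ private bits as $G$ and sets $K=0$. $TX2$ sends common bits as $T$ and private bits as $L$. If $Z=G(T,L)$, then $RX1$ sees $(G,T)$ and $RX2$ sees $(T,L)$, so there are no errors. Choosing the bit $Z$ jointly gives $(N,\tau,\ell)$.

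For $(N,\tau,0)$, fix $L$ and let $J_c$ carry $G(T,L)$. For $(N,\lfloor\gamma\tau\rfloor,\ell)$, restrict $T$ to $2^{\lfloor\gamma\tau\rfloor}$ values, and let $J_p$ list the entries of column $L$ in those rows. Both codes have binning rate at most $R'$.

\hd{Converse:} Take separately binned codes with vanishing error probability and limiting primary rate at least $N$. Put
\[
W=M_1,\qquad C=(M_{2c},J_c),\qquad D=(M_{2p},J_p),
\]
and let $V$ be constant. Then $C-W-D$ is a Markov chain, and $X_2^n$ is a function of $(C,D)$. Also $I(C;W)=I(J_c;M_1|M_{2c})\le nR'$, and likewise $I(D;W)\le nR'$.

Let $\epsilon=\frac1n\sum_i\Pr\{Y_{1i}=\mathsf e\}$. By Fano's inequality,
\[
n(N-o(1))\le H(Y_1^n)\le\min\big\{n+n(1-\epsilon)(N+\tau),\ H(G^n)+n(\tau+1)\big\}.
\]
For large $n$, Lemma 2 therefore applies with $\varepsilon=(\tau+2)/N$, $\rho=R'+\tau+2$ and $k=\lceil\tau\rho\rceil$. These choices give $\eta\tau=O(1)$ and $\log(6k)\le\gamma\tau+O(\log\tau)$.

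$RX1$ decodes $M_{2c}$, which is independent of $(W,D)$. Given $W$, the output $Y_{1i}$ is determined by $T_i$ and one more bit. Fano's inequality and \eqref{LD} give
\begin{align*}
R_{2c}-o(1)&\le\frac1nH(Y_1^n|W,D)\le1+\frac1n\sum_iH(T_i|W,D)\\
&\le\tau-(1-\gamma)\theta\tau+O(\log\tau).
\end{align*}
$RX2$ decodes $M_{2p}$, which is independent of $(W,C)$. Fano's inequality and \eqref{LC} give
\[
R_{2p}-o(1)\le1+\frac1n\sum_iH(T_i,L_i|W,C)\le\theta\ell+O(\tau).
\]
Divide the first bound by $\tau$, multiply the second by $(1-\gamma)/\ell$, and add. The terms in $\theta$ cancel. Since $\ell=\tau^2$, letting $n\to\infty$ gives \eqref{trade}. \hfill$\blacksquare$

\hd{Proof of Theorem 5:} Let $A=X_1=X_2$ be uniform, and let $Q,B,C,D$ be constant. Lemma 1, with $R_{1c}=\frac12\log m$ and the other rates zero, gives the first claim.

The uncorrected region uses the laws \eqref{dmt}. Its constraints (2.1), (2.2), (2.9) and (2.16), as numbered in \cite{Mon}, imply
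\[
R_1\le H(Y|Q),\qquad R_2\le H(Y|Q)-I(C;A,B|Q)-I(D;A,B|Q).
\]
By \eqref{dmt} and data processing,
\[
I(X_1;X_2|Q)\le I(C,D;A,B|Q)\le I(C;A,B|Q)+I(D;A,B|Q).
\]
It therefore suffices to prove $2H(Y)\le3+I(X_1;X_2)$ for every input law, and to apply this for each value of $Q$.

Put $r_x=\Pr\{X_1=X_2=x\}$, $r=\sum_xr_x$ and $w_x=\sqrt{p_{X_1}(x)p_{X_2}(x)}$. Then $\sum_xw_x\le1$. Let $g(x,x')=\log(1/w_x)$ if $x=x'$ and $w_x>0$, and let $g=0$ otherwise. Under the product of the marginals, $\mathbb E\,2^g\le1+\sum_xw_x\le2$. The log-sum inequality and the variational formula for relative entropy give
\[
\sum_xr_x\log\frac r{r_x}\le\sum_xr_x\log\frac1{w_x}\le I(X_1;X_2)+1 .
\]
Finally, $H(Y)\le1+\frac12\sum_xr_x\log(r/r_x)$, which gives the required bound. \hfill$\blacksquare$

\end{document}
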